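# A Block Diagonal Preconditioner for Parabolic Optimal Control with Localized Control, Uniform in the Terminal Penalty

Claude

*Autonomous unpublished manuscript*

**Summary.** We construct a preconditioner for parabolic control problems with a terminal cost and a control confined to a subdomain. These include the penalized null control problem, whose Gramian is exponentially ill-conditioned. The equation has dimension at most three and bounded measurable coefficients, with diffusion Lipschitz in time. It is discretized by lumped linear finite elements on a quasi-uniform mesh and by the backward Euler scheme. The condition number of the preconditioned, penalized Gramian is bounded independently of the terminal penalty, the control cost, the mesh size, the time step and the control region. For a Lipschitz control region, in exact arithmetic and with linear-cost elliptic solvers, the setup costs a polylogarithmic number of simulations, and each application costs nearly linear work in the number of *spatial* unknowns. If a running tracking term is added, the MINRES bounds depend on the ratio of its weight to the control cost, but still not on the terminal penalty.

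## 1 Introduction

We consider a linear-quadratic parabolic optimal control problem with tracking weight $q$, control cost $r$ and terminal weight $s$. Schaerer, Mathew and Sarkis [16] reduce such a problem to a symmetric indefinite system and solve it by MINRES with a block diagonal parareal preconditioner; see also [13]. Their bound for the reduced Hessian is $O(1+(1+s/\tau)/r)$, where $\tau$ is the time step, and their experiments take $s=0$. Our purpose is to remove the dependence on $s$.

The essential case is $q=0$. One must then invert $\epsilon I+\Lambda$, where $\epsilon=r/s$ and $\Lambda$ is the controllability Gramian of the control region $\omega$. This is the penalized Hilbert uniqueness method, the standard way to compute approximate null controls [6, 10]. It is usually solved by CG, with a condition number of order $1/\epsilon$, and its severe ill-posedness is documented in [14]. The difficulty is that $\Lambda$ behaves like an inverse Laplacian inside $\omega$, while it is exponentially smoothing outside.

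The two-sided robust bounds in [4, 15], and the analysis of terminal costs in [5], concern controls acting on the whole domain. The multilevel method of [8] needs a coarse mesh that becomes finer as $\epsilon$ decreases. Hierarchical compression of related Hessians is studied computationally in [1]. We know of no earlier preconditioner of nearly linear cost whose bound is uniform in $\epsilon$ for a localized control.

We show that $(\epsilon I+\Lambda)^{-1}$ is spectrally equivalent to a sum of two terms. The first requires two elliptic solves. The second is the inverse of a diagonal matrix plus a sparse matrix attached to $\partial\omega$. The exponential ill-conditioning is confined to this second term, which is small enough to be factored.

In §2, we formulate the problem. In §3, we prove the splitting. In §4, we construct the preconditioner and prove its spectral equivalence. In §5, we bound its cost.

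## 2 The parabolic optimal control problem

Let $\Omega\subset(0,1)^d$, $d\le3$, be a polyhedral domain and let $\omega$ be any subset of $\Omega$. The state equation is

$$y_t-\nabla\cdot(\kappa\nabla y)+\mathbf b\cdot\nabla y+b_0y=1_\omega u\quad\text{in }(0,t_f)\times\Omega,$$

with $y=0$ on $\partial\Omega$ and $y(0)=y_0$. The coefficients are bounded measurable functions of $(t,x)$. The matrix $\kappa$ is symmetric, uniformly positive definite, and uniformly Lipschitz in $t$.

We use continuous piecewise linear elements on a quasi-uniform simplicial mesh with $\hat m$ interior nodes. Distances are taken in the maximum norm, and $h$ is the largest element diameter. Let $(\cdot,\cdot)$ and $|\cdot|$ be the lumped $L^2$ inner product and norm. Matrices are written in the orthonormal nodal basis, and transposes denote adjoints.

Let $\tau=t_f/\hat l$ and $t_l=l\tau$. Let $A_l$ be the positive definite diffusion matrix at $t_l$, and $R_l$ the matrix of the lower order terms averaged over $(t_{l-1},t_l)$. The backward Euler scheme is

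$$(I+\tau A_l+\tau R_l)\,y_l=y_{l-1}+\tau u_l,\qquad 1\le l\le\hat l.\tag{1}$$

A *control* is a sequence of nodal vectors $u_l$ that vanish outside $\omega$. For sequences we write $\|u\|^2=\tau\sum_l|u_l|^2$. Given $q\ge0$ and $r,s>0$, we minimize

$$J=\frac q2\|y-y_*\|^2+\frac r2\|u\|^2+\frac s2|y_{\hat l}-y_{*,\hat l}|^2 .$$

Let $\mathcal Eu$ be the solution of (1) with $y_0=0$, and let $Lu$ be its final value. Let $g$ be $y_*$ minus the uncontrolled trajectory. With $\epsilon=r/s$ and the auxiliary variable $\varphi=(Lu-g_{\hat l})/\epsilon$, the optimality conditions are

$$\begin{bmatrix}G_q&L^T\\ L&-\epsilon I\end{bmatrix}\begin{bmatrix}u\\ \varphi\end{bmatrix}=\begin{bmatrix}(q/r)\mathcal E^Tg\\ g_{\hat l}\end{bmatrix},\qquad G_q=I+\frac qr\mathcal E^T\mathcal E.\tag{2}$$

For $q=0$ we have $u=-L^T\varphi$, and (2) reduces to

$$(\epsilon I+\Lambda)\varphi=-g_{\hat l},\qquad \Lambda=LL^T.\tag{3}$$

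Throughout, $C$ and $c$ are positive constants that depend only on $\Omega$, $t_f$, the coefficient bounds and the quasi-uniformity of the mesh. They do not depend on $h,\tau,q,r,s$ or $\omega$. We assume $\tau\le\tau_0$ for a sufficiently small constant $\tau_0\le1$ of this kind. No relation between $\tau$ and $h$ is required. We write $X\simeq X'$ if $cX'\preceq X\preceq CX'$.

Put $A=A_{\hat l}$, $A_*=A+\tau A^2$ and $|v|_X^2=(Xv,v)$. We need three finite element facts.

First, $A_l$ and $R_l$ couple a node only to a bounded number of neighbours, all within distance $h$. Moreover,

$$A_l\simeq A,\qquad A_{l\pm1}\preceq(1+C\tau)A_l,\qquad |v|+|R_lv|\le C|v|_A\le Ch^{-1}|v|.\tag{4}$$

Second, for a nodal multiplier $\eta$, let $\eta'(x)$ be the maximum of $|\eta(x)-\eta(x')|/h$ over the neighbours $x'$ of $x$. Then

$$|\eta v|_A\le C\big(\max|\eta|\,|v|_A+|\eta'v|\big),\qquad (A_lv,\eta^2v)\ge|\eta v|_{A_l}^2-C|\eta'v|^2.\tag{5}$$

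The first inequality is the product rule on mesh edges. The second follows from

$$(A_lv,\eta^2v)-|\eta v|_{A_l}^2=\frac12\sum_{x,x'}(A_l)_{xx'}\,(\eta(x)-\eta(x'))^2\,v_xv_{x'}.$$

Third, let $\Pi_H$ be the orthogonal projection onto vectors whose nodal values are constant on each half-open dyadic cube of side $H\ge h$. Extending by zero and using the Poincaré inequality on tripled cubes gives

$$|v-\Pi_Hv|\le CH|v|_A.\tag{6}$$

**Lemma 1.** *Let $y$ satisfy (1) after step $k$, with arbitrary sources $u_j$. Then, for $l>k$,*

$$|y_l|\le C\Big(|y_k|+\tau\sum_{j=k+1}^l|u_j|\Big),\qquad |y_l|_A^2+\tau\sum_{j=k+1}^l|A_jy_j|^2\le C\big(|y_k|_A^2+\|u\|^2\big).$$

*If $u=0$, then $|y_l|_A^2\le C|y_k|^2/(t_l-t_k)$. The same estimates hold when all matrices are replaced by their principal submatrices on any set of nodes.*

*Proof.* By (4), $((A_j+R_j)v,v)\ge c|v|_A^2-C|v|^2$. Hence each implicit step has norm at most $1+C\tau$, which gives the first estimate. For the second, test (1) with $A_jy_j$, use (4) and Young's inequality, and apply the discrete Gronwall lemma.

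If $u=0$, testing with $y_j$ gives $\tau\sum_{j>k}|y_j|_A^2\le C|y_k|^2$. Thus $|y_j|_A^2\le C|y_k|^2/(t_l-t_k)$ for some $j\in(k,l]$, and we apply the second estimate from that step. Only (4) was used, and it is inherited by principal submatrices. ∎

In particular,

$$|Lu|_{A_*}\le C\|u\|,\qquad\text{that is,}\qquad\Lambda\preceq CA_*^{-1}.\tag{7}$$

## 3 A splitting of $(\epsilon I+\Lambda)^{-1}$

Let $\operatorname{dist}(x)$ be the distance from the node $x$ to the interior nodes outside $\omega$, taken as infinite if there are none. Define

$$\delta(x)=\min\{1,(\operatorname{dist}(x)-h)_+\},\qquad\psi(t)=\frac{t^4}{t^2+\tau},\qquad D=\epsilon I+\operatorname{diag}\psi(\delta(x)).$$

Let $\omega^\circ$ be the set of nodes where $\delta>0$. All neighbours of these nodes lie in $\omega$. Finally, define $\mu>0$ by

$$\mu+\tau\mu^2=1/\epsilon .$$

The proofs use the potential $a=a_0(\delta+h)^{-2}$, where $a_0\ge1$ is a large constant. Let $\tilde A_l$ be the principal submatrix of $A_l+a$ on $\omega^\circ$. The following is a discrete separation inequality of the type studied by Everitt and Giertz [9].

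**Lemma 2.** *If $a_0$ is large enough, then for all $v$ supported in $\omega^\circ$ and all $\lambda\ge0$,*

$$|(a+\lambda)v|\le2|(\tilde A_l+\lambda)v|,\qquad |1_{\{\delta=0\}}A_lv|\le C|av|.$$

*Consequently, $|A_lv|\le C|\tilde A_lv|$.*

*Proof.* Let $\eta=\sqrt{a+\lambda}$. The function $\delta$ is 1-Lipschitz, and $\delta+h$ changes by at most a factor two between neighbours. Therefore $\eta'\le2a/\sqrt{a_0}$. By (5),

$$((\tilde A_l+\lambda)v,(a+\lambda)v)\ge(1-C/a_0)\,|(a+\lambda)v|^2,$$

which proves the first bound. The second involves $v$ only at nodes with $\delta\le h$, where $a\ge h^{-2}/4$. The last assertion follows by taking $\lambda=0$, since $A_lv=\tilde A_lv-av$ on $\omega^\circ$. ∎

The next lemma shows that states supported in $\omega^\circ$ can be reached exactly.

**Lemma 3.** *For each $v$ supported in $\omega^\circ$ there is a control $u$ with $Lu=v$ and*

$$\|u\|^2\le C\big(|v|_{\tilde A}^2+\tau|\tilde Av|^2\big),\qquad\tilde A:=\tilde A_{\hat l}.$$

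*Proof.* Set $z_{\hat l}=v$ and $z_{l-1}=(I+\tau\tilde A_{l-1})^{-1}z_l$. The second energy argument of Lemma 1, run backwards with the matrices $\tilde A_l$, gives

$$\tau\sum_{l<\hat l}|\tilde A_lz_l|^2\le C|v|_{\tilde A}^2.$$

Let $y_l=(t_l/t_f)z_l$, so that $y_0=0$ and $y_{\hat l}=v$. This sequence satisfies (1) with

$$u_l=\frac{t_l}{t_f}\Big(\tilde A_{l-1}z_{l-1}+(A_l+R_l)z_l\Big)+\frac{z_{l-1}}{t_f},$$

which vanishes outside $\omega$. By (4), $|z_l|+|z_l|_A\le C|\tilde A_lz_l|$. Lemma 2 now bounds $|u_l|$ by $C(|\tilde A_{l-1}z_{l-1}|+|\tilde A_lz_l|)$. Square and sum over $l$. ∎

**Lemma 4.** *For each nodal vector $w$ there is a vector $v$ supported in $\omega^\circ$ such that*

$$\epsilon^{-1}|w-v|^2+|v|_{\tilde A}^2+\tau|\tilde Av|^2\le C\big(|w|_{A_*}^2+|w|_{D^{-1}}^2\big).$$

*Proof.* Let $m=\min\{\mu,\delta^{-2}\}$, with $m=\mu$ where $\delta=0$. Then

$$m+\tau m^2=\min\{1/\epsilon,\,1/\psi(\delta)\}\le2D^{-1}.\tag{8}$$

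Let $v$ minimize $|v-w|_A^2+\mu|v-w|^2+(av,v)$ among vectors supported in $\omega^\circ$, and put $e=w-v$. On $\omega^\circ$ we have

$$\tilde Av=Aw+\mu e,\qquad (A+a+\mu)e=aw.\tag{9}$$

We first compare $v$ with $\eta w$, where $\eta=\min\{1,\sqrt\mu\,\delta\}$. Clearly $\mu(1-\eta)^2\le m$ and $a\eta^2\le a_0m$. Also $\eta'\le\min\{\sqrt\mu,h^{-1}\}$, and $\eta'$ vanishes where $\delta>\mu^{-1/2}+h$. Hence $(\eta')^2\le4m$. Minimality and (5) give

$$|v|_{\tilde A}^2\le C\big(|w|_A^2+(mw,w)\big).$$

We estimate $e$ by duality. Let $e^\circ$ be its restriction to $\omega^\circ$, and solve $(\tilde A+\mu)z=e^\circ$. Since $e=w$ outside $\omega^\circ$, (9) yields

$$|e^\circ|^2=(aw,z)-(w,1_{\{\delta=0\}}Az).$$

We have $a/(a+\mu)\le a_0m/\mu$. Both bounds of Lemma 2 therefore give

$$|e^\circ|^2\le C\mu^{-1}|mw|\,|(a+\mu)z|\le C\mu^{-1}|mw|\,|e^\circ|.$$

Thus $\mu|e|\le C|mw|$, and since $m\le\mu$,

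$$\epsilon^{-1}|e|^2\le C(\mu^{-1}+\tau)|mw|^2\le C\big((m+\tau m^2)w,w\big).$$

Finally, (9) gives $\tau|\tilde Av|^2\le2\tau|Aw|^2+2\epsilon^{-1}|e|^2$. The claim follows from (8). ∎

**Theorem 1.** *Under the assumptions of §2, for every $\omega$ and every $\epsilon>0$,*

$$(\epsilon I+\Lambda)^{-1}\simeq(\epsilon I+A_*^{-1})^{-1}+(D+\Lambda)^{-1}.\tag{10}$$

*Proof.* By (7) and $D\succeq\epsilon I$, each term on the right is at most $C(\epsilon I+\Lambda)^{-1}$.

For the converse, recall that for positive definite $X$ and any $T$,

$$\big((X+TT^T)^{-1}b,b\big)=\min\{|e|_{X^{-1}}^2+\|z\|^2:\ b=e+Tz\}.\tag{11}$$

Fix $b$, and let $M$ be the value at $b$ of the quadratic form on the right of (10). By (11), we can write $b=e_1+w_1=e_2+Lu$ with

$$M=\epsilon^{-1}|e_1|^2+|w_1|_{A_*}^2+|e_2|_{D^{-1}}^2+\|u\|^2.$$

Set $w=w_1-Lu=e_2-e_1$. The first expression and (7) give $|w|_{A_*}^2\le CM$. The second gives $|w|_{D^{-1}}^2\le CM$.

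By Lemmas 4 and 3, there is a control $\tilde u$ with $\epsilon^{-1}|w-L\tilde u|^2+\|\tilde u\|^2\le CM$. Then

$$b=(e_1+w-L\tilde u)+L(u+\tilde u),$$

and (11) gives $((\epsilon I+\Lambda)^{-1}b,b)\le CM$. ∎

*Remark 1.* The Gramian still appears on the right of (10). However, $D$ dominates the part of it produced by fine scale controls deep inside $\omega$. We shall discard that part.

## 4 Preconditioner for $\epsilon I+\Lambda$

We first decompose the control space into orthogonal pieces with localized final states. We then retain the pieces near $\partial\omega$. Let

$$n=\big\lceil n_0+5\log(1/h)+\log(1+1/\epsilon)\big\rceil .$$

The constants $\alpha\ge\max\{2,t_f\}$, $k_0\in\mathbb N$ and $n_0$ will be chosen large, in this order.

**Cubes.** We use the dyadic cubes $Q\subset[0,1)^d$ with sides $H=H_0,2H_0,\dots,1$, where $h\le H_0<2h$. Let $Q^+$ be the concentric cube of side $(2k_0n+1)H$. For a control supported in $Q$, its *local state* solves (1) with zero initial data and with the principal submatrices on $Q^+$. We extend the local state by zero and denote its final value by $L_Qu$.

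**Time steps.** Let $H_*$ be the smallest of these sides with $H_*^2\ge\tau$. Step $l$ is *recent* if $t_f-t_{l-1}\le\alpha nH_*^2$. Every other step has a unique *level* $H\ge H_*$, defined by

$$\alpha nH^2<t_f-t_{l-1}\le4\alpha nH^2 .$$

If $H_*>H_0$, then $H_*^2<4\tau$, so there are at most $4\alpha n$ recent steps.

**Control spaces.** For a cube of side $H_0$, let $\mathcal V_Q$ consist of the controls supported in $Q$ and in the recent steps. We proceed from small cubes to large ones.

- If $H<H_*$, let $\mathcal U_Q$ consist of those $u\in\mathcal V_Q$ whose local state satisfies $\Pi_Hy_l=0$ for all $l$. The space $\mathcal V$ of a parent cube is the sum of the orthogonal complements $\mathcal V_Q\ominus\mathcal U_Q$ over its children.
- If $H\ge H_*$, let $\mathcal U_Q$ consist of the controls supported in $Q$ and in the steps of level $H$. When $H=H_*$, add $\mathcal V_Q$ to this space.

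The control space is the orthogonal sum of the spaces $\mathcal U_Q$. If $\Theta_Q$ is the orthogonal projection onto $\mathcal U_Q$, then

$$\Lambda=\sum_QL\Theta_QL^T.\tag{12}$$

For $H<H_*$, the space $\mathcal U_Q$ is defined by $O(n^{d+1})$ linear conditions. Hence, if $H_*>H_0$, every $\mathcal V_Q$ has dimension $O(n^{d+1})$.

**Final states.** We define a matrix $Z_Q$ with $O(n^{d+1})$ orthonormal columns supported in $Q^+$. If $H=H_0$, its columns span all nodal vectors on $Q^+$. Otherwise they span the following two families.

- If $H\le H_*$, include $L_Q\mathcal V_Q$.
- If there are steps of level $H$, divide the last $n\lfloor\alpha H^2/\tau\rfloor$ steps into $n$ equal consecutive groups. Let $U_1,\dots,U_n$ be the homogeneous local propagators over these groups. Include the vectors $U_n\cdots U_{i+1}1_{Q'}$ for $1\le i\le n$ and all dyadic $Q'\subset Q^+$ of side $H$.

Factoring a small positive semidefinite matrix gives $Y_Q$, with $O(n^{d+1})$ columns supported in $Q^+$, such that

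$$Y_QY_Q^T=Z_Q\big(Z_Q^TL_Q\Theta_QL_Q^TZ_Q\big)Z_Q^T.$$

**The preconditioner.** Call $Q$ *deep* if $\delta\ge n^2H$ at all nodes of $Q^+$. Call it *retained* if it contains a node of $\omega$ and is not deep. Let $Y$ collect the columns of $Y_Q$ for all retained cubes. We define

$$P^{-1}=A_*(I+\mu^{-1}A)^{-1}(I+\epsilon\tau\mu A)^{-1}+(D+YY^T)^{-1}.\tag{13}$$

*Remark 2.* The recursion for $\mathcal U_Q$ follows the wavelet construction of Tausch and White [17]. The proof below uses exponential weights as in Davies [7], decay caused by vanishing local means as in Målqvist and Peterseim [12], and repeated piecewise constant approximation as in Bebendorf and Hackbusch [3].

**Lemma 5.** *For suitable $\alpha$ and $k_0$, every cube $Q$ of side $H$ and every $u\in\mathcal U_Q$ satisfy*

$$|(I-Z_QZ_Q^T)L_Qu|\le Ce^{-n}\|u\|,\tag{14}$$

$$|Lu-L_Qu|\le Ch^{-2}e^{-n}\|u\|,\tag{15}$$

$$|L_Qu|^2\le Cn\,\psi(H)\,\|u\|^2.\tag{16}$$

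*Proof.* For (14), only controls supported in steps of level $H>H_0$ need to be considered. They vanish during the $n$ groups of steps, and each group lasts at least $\alpha H^2/2$. By (6) and the last estimate of Lemma 1,

$$\|(I-\Pi_H)U_i\|\le C\alpha^{-1/2}\le e^{-1}$$

for large $\alpha$. With $T_i=(I-\Pi_H)U_i$, telescoping gives

$$U_n\cdots U_1=T_n\cdots T_1+\sum_{i=1}^nU_n\cdots U_{i+1}\,\Pi_HU_i\,T_{i-1}\cdots T_1 .$$

The sum takes values in the range of $Z_Q$, and the first term has norm at most $e^{-n}$. The state entering the first group has norm at most $C\|u\|$. This proves (14).

For (15), let $y$ be the local state and set

$$\eta(x)=\exp\big(\beta\operatorname{dist}(x,Q)/H\big),$$

where $\beta\le1/2$ is a small constant. Then $\eta'\le C\beta\eta/H$ and $\|\eta R_l\eta^{-1}-R_l\|\le C\beta/H$. Test the local scheme with $\eta^2y_l$. Using (4), (5) and $\eta u_l=u_l$, we obtain

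$$|\eta y_l|^2-|\eta y_{l-1}|^2+c\tau|\eta y_l|_A^2\le C\tau\big(1+\beta^2H^{-2}\big)|\eta y_l|^2+\tau|u_l|^2.\tag{17}$$

If $H\ge H_*$, then $\tau\le H^2$, and $y$ vanishes except on a final interval of length at most $4\alpha nH^2$. For small $\beta$ and $\tau_0$, Gronwall's lemma gives $|\eta y_l|\le Ce^{C\alpha n}\|u\|$.

If $H<H_*$, then $\Pi_Hy_l=0$. Since $\eta$ varies by a factor at most $e^\beta$ on each cube of side $H$, we have $|\Pi_H(\eta y_l)|\le\beta|\eta y_l|$. Hence (6) gives $|\eta y_l|\le CH|\eta y_l|_A$. For small $\beta$, the term with $\beta^2H^{-2}$ in (17) is absorbed on the left, and $|\eta y_l|\le C\|u\|$.

At nodes of $Q^+$ with a neighbour outside $Q^+$, we have $\eta\ge e^{\beta(k_0n-1)}$. For large $k_0$, the restriction of $y_l$ to these nodes therefore has norm at most $Ce^{-n}\|u\|$ in both cases. Thus $y$ satisfies the global scheme with an additional source of norm at most $Ch^{-2}e^{-n}\|u\|$ at each step. Lemma 1 gives (15).

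We turn to (16). If $H\ge H_*$, the first estimate of Lemma 1 and the Cauchy–Schwarz inequality give $|L_Qu|^2\le CnH^2\|u\|^2$. In this case $H^2\le2\psi(H)$.

If $H<H_*$, let $v=L_Qu$ and let $A_Q$ be the principal submatrix of $A$ on $Q^+$. Since $\Pi_Hv=0$, (6) gives $|v|^2\le CH^2|A_Qv|\,|v|$. By Lemma 1,

$$|v|^2\le CH^4|A_Qv|^2\le CH^4\tau^{-1}\|u\|^2.$$

In this case $H^4/\tau\le2\psi(H)$. ∎

The next theorem is the main result.

**Theorem 2.** *Under the assumptions of §2, there are constants $\gamma_{\min},\gamma_{\max}>0$, independent of $\epsilon$, $h$, $\tau$ and $\omega$, such that the matrix $P$ defined by (13) satisfies*

$$\gamma_{\min}\,(v,Pv)\le\big(v,(\epsilon I+\Lambda)v\big)\le\gamma_{\max}\,(v,Pv)\qquad\text{for all }v.$$

*Proof.* For $\lambda>0$, the definition of $\mu$ gives

$$(1+\lambda/\mu)(1+\epsilon\tau\mu\lambda)=1+\epsilon(\lambda+\tau\lambda^2)+2\epsilon\tau\mu\lambda,$$

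and the last term is at most $1+\epsilon\tau\lambda^2$. The first terms of (13) and of the right side of (10) therefore agree up to a factor two. By Theorem 1, it remains to prove that $D+YY^T\simeq D+\Lambda$.

There are $O(h^{-d})$ cubes. By (12), (14) and (15), for large $n_0$,

$$\Big\|\Lambda-\sum_QY_QY_Q^T\Big\|\le Ch^{-d-2}e^{-n}\le\epsilon/2.\tag{18}$$

Cubes containing no node of $\omega$ contribute nothing to this sum.

Now consider the deep cubes. A node $x$ belongs to $O(n^d)$ of the sets $Q^+$ of each size. If such a cube is deep, then $H\le\delta(x)/n^2$. Since $\psi(t)/t^2$ is increasing, (16) gives

$$\sum_{Q\text{ deep},\ x\in Q^+}\|Y_Q\|^2\le Cn^{d+1}\psi(\delta(x))\sum_{H\le\delta(x)/n^2}\frac{H^2}{\delta(x)^2}\le Cn^{d-3}\psi(\delta(x)).$$

The sums are empty if $\delta(x)=0$. Because $d\le3$ and $Y_QY_Q^T\preceq\|Y_Q\|^2\operatorname{diag}(1_{Q^+})$, we obtain

$$\sum_{Q\text{ deep}}Y_QY_Q^T\preceq CD.$$

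Together with (18) and $\epsilon I\preceq D$, this yields

$$YY^T\preceq\Lambda+D/2,\qquad \Lambda\preceq YY^T+CD,$$

which proves the equivalence. ∎

**Corollary 1.** *Under the assumptions of §2, CG applied to (3) with preconditioner $P$ reduces the energy norm of the error by a factor $\theta\le1/2$ in $O(\log(1/\theta))$ iterations. For (2) with the block diagonal preconditioner $\operatorname{diag}(I,P)$, all eigenvalues satisfy*

$$c/\nu\le|\lambda|\le C\nu,\qquad\nu=1+q/r.$$

*Thus, for bounded $q/r$, the MINRES rate is independent of $s$, $h$, $\tau$ and $\omega$.*

*Proof.* The first assertion follows from Theorem 2. For the second we use a standard calculation; see [2]. Let $S=\epsilon I+LG_q^{-1}L^T$, and first precondition (2) by $\operatorname{diag}(G_q,S)$. Eliminating $u$ shows that an eigenvalue $\lambda\ne1$ satisfies

$$\lambda^2-\sigma\lambda-1=0,\qquad\sigma=\frac{(LG_q^{-1}L^T\varphi,\varphi)}{(S\varphi,\varphi)}\in[0,1].$$

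So all eigenvalues have modulus in $[1/2,2]$. Lemma 1 gives $I\preceq G_q\preceq C\nu I$, and Theorem 2 then gives $(c/\nu)P\preceq S\preceq CP$. Changing the preconditioner to $\operatorname{diag}(I,P)$ yields the stated bounds. ∎

*Remark 3.* After time reversal, $L^T$ maps the initial value of the adjoint scheme to its observations in $\omega$. Hence $\epsilon I+\Lambda$ is also the Hessian for Tikhonov-regularized recovery of that initial value, and Theorem 2 applies to this inverse problem as well.

## 5 Computational cost

The geometry of $\omega$ affects only the cost. We make two further assumptions.

**(G)** For $0<H\le\varrho$, the part of $\partial\omega$ in any cube of side $\varrho$ can be covered by $c_\omega(\varrho/H)^{d-1}$ cubes of side $H$.

**(S)** Arithmetic is exact. An implicit Euler step, its adjoint, or a positively shifted elliptic solve on $k$ nodes is treated as exact and is charged $O(k)$ operations.

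Condition (G) holds for finite unions of Lipschitz domains. Condition (S) is the usual idealization of a multigrid solver. The notation $\tilde O$ hides a constant, which may depend on $c_\omega$, and a fixed power of $n=O(\log(1/h)+\log(2+s/r))$.

**Theorem 3.** *Under the assumptions of §2, (G) and (S), the preconditioner can be constructed in $\tilde O(\hat m\hat l)$ operations. It occupies $\tilde O(\hat m)$ storage, and each application of $P^{-1}$ takes $\tilde O(\hat m)$ operations.*

*Proof.* Constructing $Y_Q$ requires $\tilde O(1)$ forward and adjoint solves on $Q^+$, and $\tilde O(1)$ inner products and linear combinations of their results. Each node belongs to $\tilde O(1)$ sets $Q^+$. Hence $Y$ is obtained in $\tilde O(\hat m\hat l)$ operations and has $\tilde O(1)$ entries per row.

The first term of (13) requires two shifted solves. For the second,

$$(D+YY^T)^{-1}=D^{-1}-D^{-1}Y\,W^{-1}\,Y^TD^{-1},\qquad W=I+Y^TD^{-1}Y.$$

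The matrix $W$ is assembled in $\tilde O(\hat m)$ operations. It has $\tilde O(1)$ unknowns per retained cube, and it couples two cubes only if their sets $\hat Q=Q^+\cap[0,1)^d$ intersect. We factor it by nested dissection [11].

A retained cube of side $H$ lies within $Cn^2H$ of $\partial\omega$. By (G), the number of retained cubes of side $H$ for which $\hat Q$ meets a given cube of side $\varrho$ is

$$\tilde O\big(1+(\varrho/H)^{d-1}\big).\tag{19}$$

Starting from $[0,1)^d$, repeatedly cut each box across its longest side, within the middle third. Stop when the longest side is at most $h$. The boxes have aspect ratio at most three and form a tree of depth $O(n)$. Assign each retained cube to the smallest box containing $\hat Q$. Let $s_B$ be the number of cubes assigned to the box $B$, and let $\varrho_B$ be its longest side.

Put $\gamma=\max\{d-2,0\}$. A uniformly chosen cut of $B$ splits a given $\hat Q\subset B$ with probability $\tilde O(H/\varrho_B)$. By (19), some cut gives

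$$s_B=\tilde O\Big(\sum_{H\le\varrho_B}(\varrho_B/H)^{d-2}\Big)=\tilde O\big((\varrho_B/h)^\gamma\big).\tag{20}$$

We choose the best cut, which is found by sorting. The final bound in (20) also holds for leaves.

Eliminate the unknowns from the leaves to the root. Coupled cubes are assigned to nested boxes. Hence a column of the Cholesky factor belonging to $B$ involves only cubes that are assigned to $B$ or to an ancestor and whose set $\hat Q$ meets $B$. Let $f_B$ be the number of these cubes. The factor has $\tilde O(\sum_Bs_Bf_B)$ entries and costs $\tilde O(\sum_Bs_Bf_B^2)$ operations. By (20), $f_B=\tilde O(h^{-\gamma})$.

To bound $\sum_Bs_Bf_B$, fix a cube $Q$ of side $H$ assigned to a box $B'$. We sum $s_B$ over the boxes $B\subset B'$ that meet $\hat Q$.

- There are $\tilde O(1)$ such boxes with $\varrho_B\ge H$. By (20), they contribute $\tilde O((\varrho_{B'}/h)^\gamma)$.
- The cubes assigned to the remaining boxes lie within $O(nH)$ of $Q$. By (19), there are $\tilde O((H/h)^{d-1})$ of them.

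There are $\tilde O(H^{1-d})$ retained cubes of side $H$, so the second contributions add up to $\tilde O(h^{1-d})$.

A box with $s_{B'}>0$ lies within $\tilde O(\varrho_{B'})$ of $\partial\omega$. By (G), there are $\tilde O(\varrho^{1-d})$ such boxes with $\varrho\le\varrho_{B'}<2\varrho$. Summing over dyadic $\varrho$, the first contributions add up to

$$\tilde O\Big(\sum_{h/2\le\varrho\le1}\varrho^{1-d}(\varrho/h)^{2\gamma}\Big)=\tilde O(h^{1-d}),$$

because $2\gamma\le d-1$ for $d\le3$.

The factor therefore has $\tilde O(h^{1-d})$ entries and costs $\tilde O(h^{1-d-\gamma})$ operations. Since $\gamma\le1$ and $h^{-d}\le C\hat m$, both quantities are $\tilde O(\hat m)$. ∎

*Remark 4.* Each CG iteration needs one state solve, one adjoint solve and one application of $P^{-1}$. Under (G) and (S), the penalized null control problem is therefore solved to relative energy accuracy $\theta$ in $\tilde O(\hat m\hat l\log(1/\theta))$ operations. Applying $P^{-1}$ involves no time stepping, and $P$ can be reused for all initial states and targets. Within the iteration, a time-parallel integrator such as the parareal method of [16] is needed only for products with the system matrix.

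*Remark 5.* These results are asymptotic. The power of $n$ in Theorem 3 is large and has not been optimized. We have not analyzed rounding errors, and we report no numerical experiments. The dependence on $q/r$ in Corollary 1 is not removed by this construction.
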